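# Adaptive Gradient Methods with Bounded Learning Rate: A Phase Transition at Ratio Two

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBound and AMSBound clip the learning rates of Adam and AMSGrad between two bound functions so that they behave more like gradient descent. They were introduced with the same guarantee. We ask whether they inherit the basic guarantee of gradient descent on smooth convex functions: error $O(R^2/T)$ after $T$ steps, where $R$ is the initial distance to a minimizer, uniformly in the dimension. We find that the two methods differ. Under a standard step size condition, AdaBound has this rate for all monotone bound functions, even if they never meet. The worst-case rate of AMSBound depends on the ratio $\kappa$ of its bounds. For constant bounds it is $\Theta(1/T)$ if $\kappa<2$, $\Theta(\sqrt{\log T}/T)$ if $\kappa=2$, and $\Theta(\log T/T)$ if $\kappa>2$. These results hold for all momentum parameters. If the bounds converge to a common limit, however slowly, both methods have rate $\Theta(1/T)$.

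## 1 Introduction

Adam (Kingma & Ba, 2015) gives each coordinate its own learning rate, and fluctuations of these rates can prevent convergence. Reddi et al. (2018) repaired this in AMSGrad, which replaces the second moment by its running maximum. Luo et al. (2019) proposed another repair, which confines every learning rate to an interval $[\eta_l(t),\eta_u(t)]$. Applied to Adam it gives AdaBound, and applied to AMSGrad it gives AMSBound. They stated the same regret bound for both and observed similar performance. Savarese (2019) found an error in their analysis and proved a corrected bound, again the same for both.

The purpose of the bounds is to recover the good behavior of gradient descent. A basic part of that behavior is that, on a smooth convex function, the error after $T$ steps is $O(\|x_1-x^*\|^2/T)$, with no dependence on the dimension or on the size of a domain. The usual proof breaks down for adaptive methods. It relies on each step decreasing the distance to $x^*$, whereas an adaptive step does so only in a metric that changes at the next step.

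In this paper we ask whether AdaBound and AMSBound keep this guarantee, and how close together their bounds must be. One might expect AMSBound, which has both repairs, to be the safer method. We show the opposite. AdaBound keeps the $1/T$ rate for every ratio of the bounds. AMSBound with constant bounds keeps it exactly when the ratio is less than two, and we determine its worst-case rate at and above this threshold.

## 2 Notations and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $x_{t,i}$ for coordinate $i$ of $x_t$. Squares, roots, quotients, maxima and the product $\odot$ act element-wise. $\mathrm{Clip}(y,l,u)$ is the point of $[l,u]$ nearest to $y$, and $\alpha/0=\infty$.

**Smooth convex optimization.** The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$. We put $R=\|x_1-x^*\|$. We use the standard inequality (Nesterov, 2004)

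$$\langle \nabla f(x)-\nabla f(y),x-y\rangle\ge \|\nabla f(x)-\nabla f(y)\|^2/L. \tag{1}$$

**The two methods.** We study Algorithms 2 and 3 of Luo et al. (2019) on $\mathbb R^d$ with exact gradients. As in their experiments, the momentum is constant and there is no $1/\sqrt t$ decay.

> **Algorithm 1** AdaBound and AMSBound
>
> **Input:** $x_1$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$, bound functions $\eta_l,\eta_u$. Set $m_0=v_0=V_0=0$.
>
> For $t=1,2,\dots$
> 1. $g_t=\nabla f(x_t)$
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$
> 3. $V_t=v_t$ (AdaBound), or $V_t=\max(V_{t-1},v_t)$ (AMSBound)
> 4. $\eta_t=\mathrm{Clip}(\alpha/\sqrt{V_t},\eta_l(t),\eta_u(t))$
> 5. $x_{t+1}=x_t-\eta_t\odot m_t$

Throughout, $\eta_l$ is non-decreasing, $\eta_u$ is non-increasing, and $0<\eta_l(t)\le\eta_u(t)<\infty$. We define

$$\kappa=\lim_{t\to\infty}\eta_u(t)/\eta_l(t).$$

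Our upper bounds assume the step size condition

$$\eta_u(t)\le(1-\beta_1)/L\quad\text{for all sufficiently large }t. \tag{2}$$

Constants, including those in $O$, $\Theta$, $\lesssim$ and $\asymp$, may depend on $L,\beta_1,\beta_2$ and the bound functions. They never depend on $d,\alpha,f,x_1$ or $T$.

**Worst-case rate.** Let $W_T$ be the supremum of $(f(x_T)-f(x^*))/R^2$ over all $d$, $f$, $x^*$ and $x_1\ne x^*$. Both methods have $W_T\gtrsim1/T$, by the usual Huber example (Drori & Teboulle, 2014). Indeed, let $f(x)=|x|-1/(2L)$ for $|x|\ge1/L$ and $f(x)=Lx^2/2$ otherwise, and start at $x_1=1/L+2\eta_u(1)T$. Each step has length at most $\eta_u(1)$, so $f(x_T)\ge\eta_u(1)T$. Table 1 summarizes our results.

*Table 1: The worst-case rate $W_T$ for constant bounds satisfying (2).*

| | $\kappa<2$ | $\kappa=2$ | $\kappa>2$ |
|---|---|---|---|
| AdaBound | $\Theta(1/T)$ | $\Theta(1/T)$ | $\Theta(1/T)$ |
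| AMSBound | $\Theta(1/T)$ | $\Theta(\sqrt{\log T}/T)$ | $\Theta(\log T/T)$ |

## 3 The Slowdown Caused by the Running Maximum

In this section we show that the running maximum can make AMSBound slower than gradient descent with any fixed step size between its bounds.

We first describe the example informally. Normalize $\alpha=\eta_l=1$ and place the minimizer at the origin. The coordinates form groups indexed by a time $s$. Until shortly before time $s$, group $s$ sees the small gradient $-1/\kappa$. It therefore has the largest learning rate and moves away from the origin at unit speed. A brief spike in its gradient then fixes its learning rate at the lower bound forever, and the group slowly returns.

Because the two legs of this trip use different learning rates, each coordinate adds $(1-1/\kappa)s^2/2$ to the usual potential function of gradient descent. The outward leg dissipates $\int_0^s(t/\kappa)\,dt=s^2/(2\kappa)$. The trip can thus sustain itself only if $\kappa\ge2$.

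Convexity also charges for the spike, and this charge uses up the entire surplus. What remains is the effect of the starting point. A head start of $\varepsilon s$ gives a gain linear in $\varepsilon$, while its contribution to $R^2$ is quadratic in $\varepsilon$. These gains accumulate over $\log T$ time scales.

**Theorem 1.** *Let $\eta_l,\eta_u$ be constant with $\kappa\ge2$, and let $\alpha,L>0$ and $\beta_1,\beta_2\in[0,1)$ be arbitrary. There is $c>0$ such that, for every sufficiently large $T$, there are a convex $f$ with $L$-Lipschitz gradient and a point $x_1\neq x^*$ for which AMSBound satisfies*

$$\min_{t\le T}f(x_t)-f(x^*)\ \ge\ \frac{cR^2}{T}\cdot\begin{cases}\sqrt{\log T},&\kappa=2,\\ \log T,&\kappa>2.\end{cases}$$

All proofs are in the appendix.

*Remark.* In this example there is no noise, the learning rates are non-increasing, and they may be arbitrarily small compared with $1/L$. The dimension grows with $T$. This is necessary under (2), as we show at the end of Appendix D.

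## 4 Dimension-Free Convergence with Dynamic Bound

Theorem 1 shows that a proof of the $1/T$ rate must use how the learning rates are chosen within the bounds. For AdaBound with $\beta_1=\beta_2=0$, the relevant property concerns speed. A coordinate at the upper bound moves by at most $\alpha$ per step, and a coordinate at the lower bound moves by at least $\alpha$. We exploit this with the potential

$$\frac{\|x-x^*\|^2}{2\eta_u}+\frac12\Big(\frac1{\eta_l}-\frac1{\eta_u}\Big)\operatorname{dist}\big(x-x^*,[-\alpha t,\alpha t]^d\big)^2 .$$

Its second term is measured from a cube that expands at exactly the speed separating the two regimes. A separate estimate shows that the moving averages contribute only summable errors.

**Theorem 2.** *Under (2), AdaBound satisfies, for every $T\ge1$,*

$$f(x_T)-f(x^*)\le CR^2/T\qquad\text{and}\qquad\|x_T-x^*\|^2\le CR^2 .$$

*If $\beta_1=\beta_2=0$ and the bounds are constant, then $f(x_{T+1})-f(x^*)\le R^2/(2\eta_lT)$ and $\|x_{T+1}-x^*\|^2\le\kappa R^2$.*

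The explicit error bound is the textbook bound for gradient descent with step size $\eta_l$.

In AMSBound a slow coordinate can sit at the lower bound, so this argument fails. We show instead that every decrease of a learning rate forces a decrease of a weighted gradient norm. This gives upper bounds that match Theorem 1.

**Theorem 3.** *Under (2), AMSBound satisfies, for every $T\ge1$,*

$$f(x_T)-f(x^*)\le CR^2\ell(T)/T\qquad\text{and}\qquad\|x_T-x^*\|^2\le CR^2\ell(T),$$

*where one may take*

1. *$\ell(T)=\log(3T)$ in all cases;*
2. *$\ell(T)=1$ if $\kappa<2$;*
3. *$\ell(T)=\sqrt{\log(3T)}$ if $\kappa=2$ and the bounds are eventually constant.*

Together with the Huber example, the three theorems give the following.

**Corollary 3.1.** *Assume (2). For constant bounds, $W_T$ is as in Table 1. If the bounds converge to a common limit, at any speed, then $W_T=\Theta(1/T)$ for both methods.*

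We now compare these results with earlier work. The corrected theorem of Savarese (2019) gives $O(\sqrt T)$ regret with decaying steps on a bounded domain. Its constant depends on $d$, and it requires the gap between the bounds to be $O(1/t)$. Barakat & Bianchi (2020) and J. Liu et al. (2022) analyze bounded learning rates in non-convex problems. Z. Liu et al. (2023) obtain unconstrained rates for coordinate-wise AdaGrad with dimension-dependent constants. Vaswani et al. (2026) obtain rates for Adam under further assumptions on the objective.

The closest $O(1/T)$ result is that of Bonettini & Prato (2015), for scaled gradient methods with line search and no momentum. In our notation it requires $\sum_t(\eta_u(t)/\eta_l(t)-1)<\infty$. This excludes even the default bounds of Luo et al., for which the summand has order $1/t$. Combettes & Vũ (2014) instead require the decreases of the scaling matrix to be summable in operator norm, which clipping does not ensure. To our knowledge, neither a dimension-free $1/T$ rate for these two methods nor this separation between them was known.

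Several ingredients are borrowed. Potentials combining distance, function value and gradient norm appear in Taylor & Bach (2019). With $\beta_1=\beta_2=0$, AdaBound is a dual space preconditioned method in the sense of Maddison et al. (2021), who also measure progress by a function of the gradient. Building a worst-case function from a prescribed trajectory follows Rockafellar (1966), Taylor et al. (2017) and Drori (2017).

## 5 Future Work

Our results concern exact gradients and worst-case functions, and we make no claim about the size of the effect in practice. Apart from the explicit case of Theorem 2, the constants are not optimized. We do not know the rates for stable step sizes beyond (2), or the exact rate of AMSBound when the ratio of its bounds decreases to $2$ without reaching it. It would also be interesting to know whether the threshold survives gradient noise.

## 6 Conclusion

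Clipping gives Adam the dimension-free rate of gradient descent on smooth convex functions, whether or not the bounds meet. With constant bounds, it does the same for AMSGrad exactly when their ratio is below two. The running maximum costs a factor $\sqrt{\log T}$ at ratio two and a factor $\log T$ beyond it.

# Appendix

## A Auxiliary Lemmas

The first lemma is a form of the standard interpolation argument. It is used only for Theorem 1.

**Lemma 1.** *Let vectors $y_t,g_t$ be indexed by a finite interval of integers ending at $T$. Suppose that, whenever the terms are defined,*

1. *$\langle g_\tau-g_t,y_\tau-y_{\tau+1}\rangle$ is non-negative for $t>\tau$ and non-positive for $t<\tau$;*
2. *$\langle g_t-g_{t+1},y_{t+1}\rangle\ge0$;*
3. *$\langle g_\tau,y_\tau-y_{\tau+1}\rangle\ge0$ and $\langle g_T,y_T\rangle\ge0$.*

*Put $x_t=y_t+g_t/L$. Then there is a convex $f$ with $L$-Lipschitz gradient such that $f(0)=\min f=0$ and, for all $t$, $\nabla f(x_t)=g_t$ and $f(x_t)\ge\langle g_T,y_T\rangle$.*

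*Proof.* Let $\phi_t(y)=\langle g_t,y\rangle-\sum_{t\le s<T}\langle g_s-g_{s+1},y_{s+1}\rangle$. Then $\phi_t(0)\le0$ and

$$\phi_\tau(y_\tau)-\phi_{\tau+1}(y_{\tau+1})=\langle g_\tau,y_\tau-y_{\tau+1}\rangle .$$

By condition 3, $\phi_\tau(y_\tau)\ge\langle g_T,y_T\rangle\ge0$. By condition 1, the sequence $\tau\mapsto\phi_\tau(y_\tau)-\phi_t(y_\tau)$ is non-increasing up to $\tau=t$, where it vanishes, and non-decreasing afterwards. Hence $\phi=\max(0,\max_t\phi_t)$ satisfies $\phi(0)=0$, $\phi(y_t)=\phi_t(y_t)$ and $g_t\in\partial\phi(y_t)$.

Take the Moreau envelope $f(x)=\min_y\{\phi(y)+\frac L2\|x-y\|^2\}$. It is convex with $L$-Lipschitz gradient, and $f(0)=\min f=0$. At $x_t$ the minimum is attained at $y_t$, which gives the remaining claims. ∎

For the upper bounds, translate so that $x^*=0$ and write

$$l_t=\eta_l(t),\quad u_t=\eta_u(t),\quad \Delta_t=f(x_t)-f(x^*),\quad w_t=\eta_t\odot m_t,\quad H_t(y)=\mathrm{Clip}(\alpha/\sqrt y,l_t,u_t).$$

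The numbers $\xi_t=(l_{t+1}-l_t)+(u_t-u_{t+1})$ are summable. The intervals are nested, so $H_{t+1}=\mathrm{Clip}(H_t,l_{t+1},u_{t+1})$ and $|H_{t+1}-H_t|\le\xi_t$.

Let $\bar u=(1-\beta_1)/L$, and fix $t_*$ such that $u_t\le\bar u$ for $t\ge t_*$. Put $k_t=g_t-m_{t-1}$, so that $g_t-m_t=\beta_1k_t$. Define

$$Q_t=\sum_i\eta_{t,i}g_{t,i}^2+\bar u\beta_1\|k_t\|^2+I_t,$$

where $I_t$ and a vector $\nu_t\ge0$ are given as follows:

- For AdaBound, $I_t=\sum_i\int_0^{v_{t,i}}\big(H_t(y)-H_t(v_{t,i})\big)\,dy\ge0$ and $\nu_t=0$.
- For AMSBound, $I_t=0$ and $\nu_{t,i}=1/H_t(V_{t+1,i})-1/H_t(V_{t,i})$.

**Lemma 2.** *For both methods and all $t\ge t_*$,*

$$Q_{t+1}+\bar u\|g_{t+1}-g_t\|^2+\alpha^2\|\nu_t\|_1\le(1+\xi_t/l_1)\,Q_t .$$

*Proof.* Let $h=g_{t+1}-g_t$. We have $\eta_t\odot g_t=w_t+\beta_1\eta_t\odot k_t$, and (1) gives $\langle w_t,h\rangle\le-\|h\|^2/L$. Therefore

$$\sum_i\eta_{t,i}(g_{t+1,i}^2-g_{t,i}^2)\le\bar u\Big(-\frac{2\|h\|^2}{1-\beta_1}+2\beta_1\|k_t\|\|h\|+\|h\|^2\Big).$$

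By Young's inequality and the identity $k_{t+1}=\beta_1k_t+h$,

$$2\|k_t\|\|h\|\le(1-\beta_1)\|k_t\|^2+\frac{\|h\|^2}{1-\beta_1},\qquad\|k_{t+1}\|^2\le\beta_1\|k_t\|^2+\frac{\|h\|^2}{1-\beta_1}.$$

Combining the three inequalities gives

$$\sum_iH_t(V_{t,i})g_{t+1,i}^2+\bar u\beta_1\|k_{t+1}\|^2+I_t+\bar u\|h\|^2\le Q_t. \tag{3}$$

We next replace $V_t$ by $V_{t+1}$ on the left, keeping $H=H_t$ fixed. Consider one coordinate and put $G=g_{t+1}^2$.

For AdaBound, its contribution is

$$H(v)G+\int_0^v(H(y)-H(v))\,dy=\int_0^GH(y)\,dy+\int_v^G(H(v)-H(y))\,dy$$

evaluated at $v=v_t$. Since $H$ is non-increasing, this does not increase as $v$ moves towards $G$. The value $v_{t+1}$ lies between $v_t$ and $G$.

For AMSBound, nothing changes unless $\nu_t>0$. In that case $G\ge v_{t+1}=V_{t+1}$. Also $H(V_{t+1})<u_t$, so $H(V_{t+1})^2V_{t+1}\ge\alpha^2$. The contribution therefore drops by $\nu_tH(V_t)H(V_{t+1})G\ge\alpha^2\nu_t$.

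Finally, replace $H_t$ by $H_{t+1}$. The integral term does not increase, because clipping is monotone and 1-Lipschitz. The first sum is at most $Q_t$ and increases by at most the fraction $\xi_t/l_1$. ∎

**Lemma 3.** *For $0<l\le u$ and $c\ge0$, let*

$$\Psi_c(x)=\frac{\|x\|^2}{2u}+\frac12\Big(\frac1l-\frac1u\Big)\operatorname{dist}(x,[-c,c]^d)^2 .$$

*For any $x,g\in\mathbb R^d$ and $t\ge1$, the vector $w=\mathrm{Clip}(\alpha/|g|,l,u)\odot g$ satisfies*

$$\Psi_{\alpha t}(x-w)-\Psi_{\alpha(t-1)}(x)+\langle g,x\rangle-t\langle g,w\rangle\le-(t-\tfrac12)\|w\|^2/u .$$

*Proof.* It suffices to treat $d=1$. Write the inverse learning rate as $1/u+\vartheta(1/l-1/u)$ with $\vartheta\in[0,1]$. The terms with coefficient $1/u$ add up to the right-hand side, which settles the case $l=u$. For $l<u$, put $B_c(x)=\frac12\operatorname{dist}(x,[-c,c])^2$. It remains to show that

$$B_{\alpha t}(x-w)-B_{\alpha(t-1)}(x)+\vartheta(wx-tw^2)\le0. \tag{4}$$

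If $|w|\le\alpha$, then (4) holds with $0$ in place of $\vartheta$, by the triangle inequality.

If $|w|\ge\alpha$, then (4) holds with $1$ in place of $\vartheta$. To see this, let $\bar x$ be the projection of $x$ onto $[-\alpha(t-1),\alpha(t-1)]$. Then $B_{\alpha t}(x-w)\le\frac12(x-\bar x-w)^2$, so the left side is at most $w\bar x-(t-\frac12)w^2\le0$.

By the definition of clipping, $\vartheta<1$ implies $|w|\le\alpha$, and $\vartheta>0$ implies $|w|\ge\alpha$. Since (4) is affine in $\vartheta$, it holds in every case. ∎

The last lemma controls the errors caused by the moving averages. Define

$$e_t=|g_{t+1}-g_t|+|g_t-m_t|+\big||g_t|-\sqrt{v_t}\big|\in\mathbb R^d,\qquad M_t=\|x_t\|^2+t\Delta_t+t^2Q_t .$$

Fix $T$ and one of the three functions $\ell$ in Theorem 3, and put

$$K=\max_{t\le T}M_t/\ell(t)\ \ge R^2 .$$

We take an integer $t_0\ge2t_*$ and consider times $\tau$ with $t_0<\tau\le T$. Call a quantity *negligible* if it is at most

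$$\big(C(t_0)R^2+o(1)K\big)\,\ell(\tau).$$

Here $o(1)\to0$ as $t_0\to\infty$, and both $C(t_0)$ and $o(1)$ are independent of $d,\alpha,f,x_1,\tau,T$. We write $\mathcal E$ for any negligible quantity.

**Lemma 4.** *For both methods:*

1. *For $t<T$, $\ \|x_t\|+\|x_{t+1}\|+t\big(\|g_t\|+\|g_{t+1}\|+\|m_t\|+\sqrt{Q_t}\big)\lesssim\sqrt{K\ell(t)}$.*
2. *$\sum_{t<T}t^{1/4}\|e_t\|\lesssim\sqrt K$.*
3. *Both $M_{t_0}$ and $\sum_{t_0\le t<\tau}\big(\sqrt{K\ell(t)}\,\|e_t\|+(\xi_t+t^{-2})K\ell(t)\big)$ are negligible.*
4. *If $M_\tau$ is negligible for all $t_0<\tau\le T$, then $K\lesssim R^2$.*

*Proof.* Part 1 follows from $\|g_t\|^2+\|m_t\|^2\lesssim Q_t$. Since $\|g_t\|\le L\|x_t\|$ and $\eta_t\le u_1$, induction also gives $M_t\le C(t_0)R^2$ for $t\le t_0$.

Set $g_s=0$ for $s\le0$. Then $g_t-m_t=\sum_{s<t}\beta_1^{t-s}(g_{s+1}-g_s)$. Applying Minkowski's inequality twice in each coordinate gives

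$$\big||g_t|-\sqrt{v_t}\big|\le\Big((1-\beta_2)\sum_{j\ge0}\beta_2^j(g_t-g_{t-j})^2\Big)^{1/2}\le\sum_{s<t}\beta_2^{(t-s)/2}|g_{s+1}-g_s| .$$

Thus $\|e_t\|\le2\sum_{s\le t}\gamma^{t-s}\|g_{s+1}-g_s\|$, where $\gamma=\max(\beta_1,\sqrt{\beta_2},\frac12)$.

For $t_*\le t\le T$, Lemma 2 gives $\sum_{s\ge t}\|g_{s+1}-g_s\|^2\lesssim Q_t\le K\ell(t)/t^2$. By Cauchy–Schwarz,

$$\sum_{t\le s<2t}\|g_{s+1}-g_s\|\lesssim\sqrt{K\ell(t)/t}.$$

Summing over dyadic blocks yields $\sum_{0\le s<T}(s+1)^{1/4}\|g_{s+1}-g_s\|\lesssim\sqrt K$, and part 2 follows.

Part 3 follows from part 2 and the summability of $\xi_t$. For part 4, choose $t_0$ so large that the $o(1)$ is at most $1/2$. Then $K\le C(t_0)R^2+K/2$. ∎

Both upper bounds start from the following inequality. Convexity gives $\Delta_t\le\langle g_t,x_t\rangle$ and $\Delta_{t+1}\le\Delta_t-\langle g_{t+1},w_t\rangle$, so

$$t\Delta_{t+1}-(t-1)\Delta_t\le\langle g_t,x_t\rangle-t\langle g_{t+1},w_t\rangle. \tag{5}$$

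## B Proof of Theorem 1

Replacing $f(x)$ by $\eta_lf(\alpha x)/\alpha^2$, and $L$ by $\eta_lL$, we may assume $\alpha=\eta_l=1$. Put $a=1/\kappa\le1/2$. We prescribe a sequence of gradients, compute the steps that AMSBound takes in response, and apply Lemma 1.

**Parameters.** Let $n$ be a large integer and put

$$\delta=n^{-1/2},\qquad\theta=1-n^{-2},\qquad T_0=n^4,\qquad T_1=n^5 .$$

Since the bounds are constant, we may number the iterations starting from $T_0$. For real $t\in[T_0,T_1]$, define $z$, $\varepsilon>0$ and $r$ by

$$z=z_0+\log(t/T_0),\qquad r=1-2a+a\varepsilon,\qquad a\varepsilon r=8/z .$$

The constant $z_0$ is chosen so large that $\varepsilon\le1/3$. Then $r$ is decreasing, $8/z\le r\le1-a$, and $|tr'|\le r/8$. Moreover,

$$\varepsilon\asymp1/z\ \text{ if }\kappa>2,\qquad\varepsilon\asymp1/\sqrt z\ \text{ if }\kappa=2. \tag{6}$$

Let $\chi$ take values in $[0,1]$, vanish outside $[2T_0,T_1/2]$, equal $1$ on $[3T_0,T_1/3]$, and satisfy $|\chi'|\lesssim1/t$. Define $A$ and $P$ by $A(T_0)=P(T_0)=1$ and

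$$tA'=-rA,\qquad tP'=\big(-2r+2\chi(r+1/z)\big)P .$$

Then $P\asymp z^2$. Finally, put

$$\sigma=-A'=\frac{rA}t,\qquad p=\frac{(1+\varepsilon)t}{A},\qquad q=p\sigma=(1+\varepsilon)r,\qquad N=\frac P{t^3},\qquad\mu=\frac{2\chi(r+1/z)}{(1+\varepsilon)^2}N .$$

We write $\sigma_t,p_t,q_t$ for the values at $t$. The function $N$ is decreasing, and

$$(P/A^2)'=\mu p^2,\qquad 1+r\le-t\sigma'/\sigma\le3 .$$

Let $b=(\sigma_t-\sigma_{t+1})P/(A^2p)$. Then $b=O(N)$ and $b\ge(1-O(\delta))\,r(1+r)N/(1+\varepsilon)$. Since

$$1-r-\frac{2a}{1+\varepsilon}=a\varepsilon\,\frac{1-\varepsilon}{1+\varepsilon}\ge\frac{a\varepsilon}2,$$

we have

$$r(1+r)-2\Big(r+\frac1z\Big)\Big(r+\frac a{1+\varepsilon}\Big)\ge\frac{a\varepsilon r}2-\frac2z=\frac2z .$$

As $z=O(\log n)$, we obtain for large $n$ the two inequalities on which the construction rests:

$$b-\mu(a+q)\ge N/z,\qquad q\ge1-2a. \tag{7}$$

**Coordinates.** There is a group for each integer $s\in[2T_0,T_1/2]$. It has a positive rational weight $\mu_s$ with $|\mu_s-\mu(s)|\le N(s)/n$. There is also a group $0$ of weight $\mu_0=p_0^{-2}$, where $p_0$ is a positive integer with $(1-\beta_2)p_0^2\sigma_{T_0}^2\ge1$.

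Each group consists of identical coordinates, whose number is proportional to its weight. Up to a common factor, which cancels in the theorem, the inner product is therefore $\langle x,y\rangle=\sum_s\mu_sx(s)y(s)$. Comparison with the integral of $\mu p^2$ gives

$$\sum_{s\le t}\mu_sp_s^2=(1+O(\delta))\,P(t)/A(t)^2. \tag{8}$$

Sums over $s\le t$ always include group $0$.

**Gradients.** For $T_0\le t\le T_1$, let $g_t(0)=p_0\sigma_t$. For $s\ne0$, let

$$g_t(s)=\begin{cases}-a,&t\le s-n,\\ -a-(1-a+\delta)(t-s+n)/n,&s-n\le t\le s,\\ p_s\sigma_t-(1+q_s+\delta)\theta^{t-s},&t\ge s.\end{cases}$$

Let $T_2=T_1+\lfloor T_1/(4r(T_1))\rfloor$. For $T_1<t\le T_2$, set $g_t=g_{T_1}$ and $\sigma_t=\sigma_{T_1}$.

**The response of AMSBound.** Feed these gradients to the algorithm, and put $\omega_t=1-\beta_1^{t-T_0+1}$. Group $0$ has learning rate $1$ throughout. A group $s\ne0$ passes through three phases.

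- For $t\le s-n$, we have $V_t\le a^2$. The learning rate is $\kappa$, and $w_t(s)=-\omega_t$.
- For $s-n\le t\le s$, the gradient changes by $O(1/n)$ per step. Hence $m_t=g_t+O(1/n)$ and $V_t=g_t^2+O(1/n)$, which gives $w_t(s)=-1+O(\delta)$.
- At $t=s$, we have $V_s=(1+\delta)^2-O(1/n)\ge1$. From then on the learning rate is $1$ and $w_t(s)=m_t(s)$.

In the third phase, $g_t-m_t=\sum_{j<t}\beta_1^{t-j}(g_{j+1}-g_j)$ is $O(\delta)(p_s\sigma_t+\theta^{t-s})$. This holds because $\sigma_t$ and $\theta^t$ change by a factor $1-O(n^{-2})$ per step, and the earlier increments are discounted by $\beta_1^{t-s}\le\theta^{t-s}$.

Put $y_t=x_t-g_t/L$, and choose the starting point so that $y_{T_1}=A(T_1)\mathbf p$, where $\mathbf p=(p_s)_s$. The normalized displacements $\zeta_\tau=(y_\tau-y_{\tau+1})/\omega_\tau$ satisfy

$$\zeta_\tau(s)=\begin{cases}-1+O(\delta),&\tau\le s,\\ (1+O(\delta))\,p_s\sigma_\tau-(1+q_s+O(\delta))\,\theta^{\tau-s},&\tau\ge s-n.\end{cases} \tag{9}$$

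The two expressions agree on their overlap. For group $0$, the second holds without the $\theta$ term. For $\tau\ge T_1$, all $\theta$ terms are exponentially small in $n$ and are absorbed in $O(\delta)p_s\sigma_\tau$.

**Gradient increments.** Fix $t<T_1$ and put $D_t=g_t-g_{t+1}$. Then

$$D_t(s)=\begin{cases}p_s(\sigma_t-\sigma_{t+1})-(1+q_s+\delta)\,n^{-2}\theta^{t-s},&s\le t,\\ (1-a+\delta)/n,&t<s\le t+n,\\ 0,&s>t+n,\end{cases}$$

again without the $\theta$ term for $s=0$. In this step $b,\mu,q,N,z$ are evaluated at $t$. We use the following facts.

- If $|s-t|\le2n^3$, then $\mu_s=\mu+O(\delta N)$, $p_s=(1+O(\delta))p_t$ and $q_s=q+O(\delta)$. Integers that do not index a group count as having weight zero.
- Terms with a factor $\theta^{n^3}\le e^{-n}$ are absorbed in the errors, since the other factors are polynomial in $n$.
- For $0\ne s\le t$, we have $p_s(\sigma_t-\sigma_{t+1})=O(1/t)=O(n^{-4})$.
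- $\sum_{j\ge0}n^{-2}\theta^j=1$ and $\sum_{j\ge0}n^{-2}\theta^{2j}=\frac12+O(\delta)$.

By (8), the three terms in the formula for $D_t$ contribute $p_tb$, $-p_t\mu(1+q)$ and $p_t\mu(1-a)$ to $\langle D_t,\mathbf p\rangle$, up to $O(\delta Np_t)$. By (7),

$$\langle D_t,\mathbf p\rangle=p_t\big[b-\mu(a+q)+O(\delta N)\big]\ge0. \tag{10}$$

The same calculation gives $\sum_s\mu_s|D_t(s)|p_s=O(Np_t)$.

Suppose $\tau\ge t$. The second line of (9) applies on the whole support of $D_t$, and its two terms give

$$\langle D_t,\zeta_\tau\rangle=\frac{\sigma_\tau}{\sigma_t}\,q\big[b-\mu(a+q)+O(\delta N)\big]+\theta^{\tau-t}\Big[\mu(1+q)\Big(\frac{1+q}2-(1-a)\Big)+O(\delta N)\Big]. \tag{11}$$

By (7), the main term in the second bracket is non-negative. Also $\sigma_\tau/\sigma_t\ge\theta^{\tau-t}$ and $q/z\ge8/z^2\gg\delta$. Hence (11) is positive.

Suppose next that $t-n^3\le\tau\le t$. Splitting the sum at $s=\tau$ gives

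$$\sum_{0\ne s\le t}\mu_sn^{-2}\theta^{t-s}\zeta_\tau(s)=\mu\Big(-1+\theta^{t-\tau}\,\frac{1+q}2\Big)+O(\delta N).$$

The terms $p_s(\sigma_t-\sigma_{t+1})$ of $D_t$ contribute $qb+O(\delta N)$ to $\langle D_t,\zeta_\tau\rangle$. The groups $t<s\le t+n$ contribute $-\mu(1-a)+O(\delta N)$. Therefore

$$\langle D_t,\zeta_\tau\rangle=qb+\mu\Big(a+q-\theta^{t-\tau}\,\frac{(1+q)^2}2\Big)+O(\delta N).$$

The main term is smallest at $\tau=t$. There it equals the main term of (11), which is at least $qN/z$. Since $D_t=0$ for $t\ge T_1$, we have proved that

$$\langle D_t,\zeta_\tau\rangle\ge0\qquad\text{whenever }\tau\ge t-n^3. \tag{12}$$

**Distant future gradients.** Let $\tau+n^3\le t\le T_1$, and now evaluate $r$ and $N$ at $\tau$. By (8) and (9), the groups $s\le\tau$ contribute to $\langle g_\tau-g_t,\zeta_\tau\rangle$ the amount

$$(1+O(\delta))\,r^2\tau N\,(1-\sigma_t/\sigma_\tau)+O(Nn^2)\ \ge\ r^2Nn^3/3-O(Nn^2),$$

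where we used $\sigma_t/\sigma_\tau\le\tau/t$.

For $s>\tau$, we have $\zeta_\tau(s)=-1+O(\delta)$, $g_\tau(s)\le-a$ and $\mu_s=O(N)$. Such a group contributes zero if $s\ge t+n$, and at least $-O(N\theta^{\max(t-s,0)})$ otherwise. Together these groups contribute at least $-O(Nn^2)$. Since $r^2n\to\infty$ uniformly,

$$\langle g_\tau-g_t,\zeta_\tau\rangle\ge0. \tag{13}$$

The same calculation for the groups $s\le\tau$, with $g_t$ replaced by zero, shows that $\langle g_\tau,\zeta_\tau\rangle\ge0$ for $\tau\le T_1$. Here the groups $s>\tau$ contribute positively. For $\tau>T_1$, all entries of both vectors are positive.

**The function.** We check the conditions of Lemma 1 on $[T_0,T_2]$.

Condition 1 follows by summing (12) if $\min(t,T_1)\le\tau+n^3$, and from (13) otherwise.

Condition 2 is trivial for $t\ge T_1$. For $t<T_1$ it follows from (10) and (12), because $y_{t+1}=A(T_1)\mathbf p+\sum_{t<\tau<T_1}\omega_\tau\zeta_\tau$.

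The first half of condition 3 was just proved. For the second, (9) and the choice of $T_2$ give $y_{T_2}\ge A(T_1)\mathbf p/2$. By (8),

$$\langle g_{T_2},y_{T_2}\rangle\gtrsim\frac{r(T_1)P(T_1)}{T_1}\asymp\frac{z(T_1)^2}{T_2}. \tag{14}$$

Lemma 1 now provides $f$, with minimizer $0$. By induction, AMSBound run on $f$ from $x_{T_0}$ produces exactly the prescribed sequence.

**The initial distance.** Summing (9) backwards from $T_1$ gives $x_{T_0}(0)=O(p_0)$ and, for $s\neq0$,

$$x_{T_0}(s)=p_sA(s)-(s-T_0)+O(\delta s)=\varepsilon(s)s+T_0+O(\delta s).$$

We have $\delta\ll\varepsilon$, $\mu_s\lesssim rz^2/s^3$ and $r\varepsilon\asymp1/z$. Using (6),

$$R^2\lesssim1+\sum_{s\neq0}\frac{rz^2}{s^3}(\varepsilon^2s^2+T_0^2)\lesssim1+\int_{z_0}^{z(T_1)}\varepsilon z\,dz\lesssim\varepsilon(T_1)\,z(T_1)^2 .$$

With (14), this gives $f(x_t)\gtrsim R^2/(\varepsilon(T_1)T_2)$ for all $t\le T_2$.

Given $T$, take the least $n$ with $T_2-T_0\ge T$. Then $T_2\asymp T$ and $z(T_1)\asymp\log T$, and (6) completes the proof. ∎

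## C Proof of Theorem 2

We begin with the explicit case, where $\beta_1=\beta_2=0$ and the bounds $l\le u\le1/L$ are constant. Smoothness gives $\Delta_{t+1}\le\Delta_t-\langle g_t,w_t\rangle+\|w_t\|^2/(2u)$. Combining this with $\Delta_t\le\langle g_t,x_t\rangle$ and Lemma 3 gives

$$t\Delta_{t+1}+\Psi_{\alpha t}(x_{t+1})\le(t-1)\Delta_t+\Psi_{\alpha(t-1)}(x_t).$$

Hence $T\Delta_{T+1}+\|x_{T+1}\|^2/(2u)\le\Psi_0(x_1)=R^2/(2l)$, as claimed.

In the general case, take $\ell=1$ and let $\bar w_t=H_t(g_t^2)\odot g_t$. The map $y\mapsto yH_t(y^2)$ on $[0,\infty)$ is the median of $l_ty$, $\alpha$ and $u_ty$, so it is $u_t$-Lipschitz. In each coordinate it follows that

$$|g_t|\,|H_t(v_t)-H_t(g_t^2)|\le2u_t\big||g_t|-\sqrt{v_t}\big| .$$

Thus $\|w_t-\bar w_t\|\lesssim\|e_t\|$.

Add (5) to Lemma 3, applied to $x_t,g_t$ with bounds $l_t,u_t$. By Lemma 4(1), and since $\|\nabla\Psi_c(x)\|\le\|x\|/l_t$, we can make three replacements:

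- Replacing $t\langle g_{t+1},w_t\rangle$ by $t\langle g_t,\bar w_t\rangle$ costs $O(\sqrt K\|e_t\|)$.
- Replacing $\Psi_{\alpha t}(x_t-\bar w_t)$ by $\Psi_{\alpha t}(x_{t+1})$ costs $O(\sqrt K\|e_t\|)$.
- Changing the bounds in this last term to $l_{t+1},u_{t+1}$ costs $O(\xi_tK)$.

The resulting inequalities telescope. Summing over $t_0\le t<\tau$ and using Lemma 4(3), we obtain

$$\tau\Delta_\tau+\|x_\tau\|^2+\sum_{t<\tau}t\|g_t\|^2\le\mathcal E .$$

The terms with $t<t_0$ have been included, as they total at most $C(t_0)R^2$.

Lemma 2 gives $Q_\tau\lesssim Q_t$ for $t_*\le t<\tau$. Also,

$$Q_t\lesssim\|g_t\|^2+\|m_{t-1}\|^2+\|v_t\|_1\lesssim\sum_{s\le t}\gamma^{t-s}\|g_s\|^2 .$$

Therefore $\tau^2Q_\tau\lesssim\sum_{t_*\le t<\tau}tQ_t\lesssim\sum_{t<\tau}t\|g_t\|^2$. So $M_\tau$ is negligible, and Lemma 4(4) gives $K\lesssim R^2$. ∎

## D Proof of Theorem 3

Put $\lambda_t=1/\eta_t$. Unless stated otherwise, sums over $t$ run over $t_0\le t<\tau$. Define

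$$U=\sum_{t,i}t\lambda_{t,i}w_{t,i}^2,\qquad S=\sum_{t,i}\alpha^2t^2\nu_{t,i},\qquad X=\sum_{t,i}\nu_{t,i}x_{t+1,i}^2 .$$

**Two summed inequalities.** In (5), replace $g_t$ and $g_{t+1}$ by $m_t=\lambda_t\odot w_t$. This costs $O(\sqrt{K\ell(t)}\|e_t\|)$. In each coordinate,

$$2w_tx_t=x_t^2-x_{t+1}^2+w_t^2,\qquad\lambda_{t+1}=\lambda_t+\nu_t+O(\xi_t).$$

Summing and using Lemma 4 gives

$$(\tau-1)\Delta_\tau+\frac{\|x_\tau\|^2}{2u_1}+U\le\frac X2+\mathcal E. \tag{15}$$

Next, multiply Lemma 2 by $t^2$ and sum. Since $Q_t=\sum_i\lambda_{t,i}w_{t,i}^2+O(\sqrt{Q_t}\|e_t\|)$, we get

$$(\tau-1)^2Q_\tau+S\le t_0^2Q_{t_0}+\sum_t(2t+t^2\xi_t/l_1)Q_t\le2U+\mathcal E. \tag{16}$$

**A speed limit.** Let $\rho=|x_{t_0}|+u_1\sum_te_t$. By Lemma 4(2),

$$\|\rho\|\le C(t_0)R+o(1)\sqrt K. \tag{17}$$

Fix a coordinate and a time $t$ with $\nu_t>0$. Then $\alpha/\sqrt{V_t}>l_t$. By monotonicity, $\alpha/\sqrt{V_s}>l_s$ for all $s\le t$. It follows that $\eta_s\sqrt{v_s}\le\alpha$, and so $|w_s|\le\alpha+u_1e_s$.

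Let $Y=\sum_{s=t_0}^t\min(|w_s|,\alpha)$. Then $|x_{t+1}|\le Y+\rho$, which implies

$$x_{t+1}^2\le Y^2+2\rho|x_{t+1}| .$$

Clearly $Y^2\le\alpha^2t^2$. Since $t_0\ge2$, the partial sum of $Y$ up to $s$ is at most $\alpha(s-1)$, so we also have

$$Y^2\le2\sum_{s=t_0}^t\alpha(s-1)|w_s|\le\sum_{s=t_0}^tsw_s^2+\frac{\alpha^2t^2}2 .$$

For $t\ge s$, the function $1/H_t$ is a clipping of $1/H_s$. Hence $\nu_t\le1/H_s(V_{t+1})-1/H_s(V_t)$, and $\sum_{t\ge s}\nu_t\le1/l_s-\lambda_s$.

Multiply the bounds on $x_{t+1}^2$ by $\nu_t$, sum over times and coordinates, and apply Cauchy–Schwarz to the terms containing $\rho$. This gives

$$X\le S+C\|\rho\|\sqrt X, \tag{18}$$

$$X\le\frac S2+\sum_{t,i}t\Big(\frac1{l_t}-\lambda_{t,i}\Big)w_{t,i}^2+C\|\rho\|\sqrt X. \tag{19}$$

In particular, $X\lesssim S+\|\rho\|^2$. By Lemma 4(4), it now suffices to show in each case that $M_\tau$ is negligible.

**Case 1: arbitrary $\kappa$.** Add (15), half of (16) and half of (18). The terms $U$, $S/2$ and $X/2$ cancel, leaving

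$$M_\tau\lesssim\|\rho\|\sqrt X+\mathcal E. \tag{20}$$

With $\ell(t)=\log(3t)$, the middle expression in (16) gives $S\lesssim K\ell(\tau)^2$. Hence

$$\|\rho\|\sqrt X\lesssim\|\rho\|\sqrt K\,\ell(\tau)+\|\rho\|^2 .$$

This is negligible by (17) and Young's inequality.

**Case 2: $\kappa<2$.** Add (15), a quarter of (16) and half of (19). For some $c>0$ this gives

$$cM_\tau+\frac12\sum_{t,i}t\Big(2\lambda_{t,i}-\frac1{l_t}\Big)w_{t,i}^2\le C\|\rho\|\sqrt X+\mathcal E. \tag{21}$$

For large $t_0$, we have $2\lambda_{t,i}-1/l_t\ge(2-u_t/l_t)\lambda_{t,i}\gtrsim\lambda_{t,i}$. The left side is therefore at least a constant times $M_\tau+U$. By (16) and (17), $X\lesssim U+\mathcal E$. Young's inequality now gives $M_\tau+U\lesssim\|\rho\|^2+\mathcal E$, which is negligible with $\ell=1$.

**Case 3: $\kappa=2$.** Take $t_0$ so large that the bounds equal constants $l$ and $u=2l$ from $t_0$ on. Put

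$$\lambda'_t=\lambda_t-1/u\ge0,\qquad U'=\sum_{t,i}t\lambda'_{t,i}w_{t,i}^2 .$$

The derivation of (21) did not use $\kappa<2$, and (21) now reads $M_\tau+U'\lesssim\|\rho\|\sqrt X+\mathcal E$.

Since $\nu_t=\lambda'_{t+1}-\lambda'_t$, summation by parts and Cauchy–Schwarz give

$$X\le\sum_i\lambda'_{\tau,i}x_{\tau,i}^2+\sum_{t,i}\lambda'_{t,i}w_{t,i}(x_{t,i}+x_{t+1,i})\lesssim\|x_\tau\|^2+\Big(U'\sum_t\frac{\|x_t+x_{t+1}\|^2}t\Big)^{1/2}.$$

With $\ell=\ell(\tau)=\sqrt{\log(3\tau)}$, this is $X\lesssim K\ell+\sqrt{U'K\ell^3}$. Therefore

$$M_\tau+U'\lesssim\|\rho\|\sqrt{K\ell}+\|\rho\|\,(U'K\ell^3)^{1/4}+\mathcal E .$$

Young's inequality absorbs $U'$ into the left side and leaves

$$M_\tau\lesssim\big(\|\rho\|\sqrt K+\|\rho\|^{4/3}K^{1/3}\big)\,\ell+\mathcal E .$$

This is negligible by (17), which completes the proof. ∎

*Remark.* With $\ell=1$ we always have $X\le dK/l_1$. Inserting this in (20) gives $K\le C_dR^2$, with a constant that depends on $d$. Thus AMSBound has rate $O(1/T)$ in each fixed dimension under (2), and the dimension in Theorem 1 must grow with $T$.
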